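# A Note on Sparse Subsystems That Preserve the Structural Controllability Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how many edges of a structurally controllable system with $n$ states must be kept in order to retain its structural controllability index $\mu$. A cactus characterization, now known to be false, would have given the answer $2n$. We show that $n(\mu+1)/2$ edges always suffice, and that this number is asymptotically exact when $\mu=o(n^{1/6})$. In particular, $\Omega(n^{7/6})$ edges may be needed. A small loss in time changes the answer. For $0<\varepsilon\le1$, we efficiently construct a subsystem with $O(\varepsilon^{-1}n\log n)$ edges whose index is at most $2(1+\varepsilon)\mu$, and at most $(1+\varepsilon)\mu$ if every state has a self-loop. The same subsystem preserves the linking lower bound on the index within a factor $1+\varepsilon$, and for that task its worst-case size is optimal up to the logarithm.

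## 1 Introduction

Controllability of a network has a small certificate. By Lin's theorem and its multi-input version [1, 2], a structured system with $n$ states is structurally controllable exactly when its digraph is spanned by disjoint cacti. All but $2n$ edges can therefore be deleted without losing controllability. The remaining system may, however, take much longer to steer.

More precisely, consider
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,\tag{1}$$
where each entry of $A$ and $B$ is a fixed zero or an independent free parameter. Let $\mathcal C_k=[B,AB,\dots,A^{k-1}B]$. For a structurally controllable pair, the *structural controllability index* (SCOI) $\mu$ is the least $k$ for which $\mathcal C_k$ has generic rank $n$.

Pequito et al. [3] stated that $\mu$ is always attained by a spanning cactus family. Zhang, Cheng, Luo and Xia [4] disproved this with a ten-state system that has $\mu=5$, while its cactus families have index $6$. They also studied a lower bound $\mu_{\rm low}$, defined by linkings in the dynamic graph. Han, Cheng and Zhang [5] then treated input design under an index constraint without using cacti, and observed that $n$ input edges suffice. These results leave open whether some other family of sparse graphs can replace the cacti. We therefore ask:

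*How many edges are needed to retain the SCOI, exactly or approximately?*

For structurally controllable systems we obtain the following answers.

- The SCOI can be retained exactly with $n(\mu+1)/2$ edges. For $\mu=o(n^{1/6})$ this is asymptotically sharp, both for acyclic systems and for systems with a self-loop at every state (Theorems 1 and 2, Corollary 1).
- With $O(\varepsilon^{-1}n\log n)$ edges, $\mu_{\rm low}$ can be retained within a factor $1+\varepsilon$ and the SCOI within a factor $2(1+\varepsilon)$. The factor $2$ disappears if every state has a self-loop (Theorem 3).
- For $0<\varepsilon<1$, some acyclic systems need $\Omega(n/\varepsilon)$ edges to retain either quantity within a factor $1+\varepsilon$ (Remark 2).

Our lower bound uses lattice lines whose directions are in convex position. This device comes from the lower bounds for distance and reachability preservers of Coppersmith and Elkin [6] and Abboud and Bodwin [7]. In those problems the endpoints of each path are prescribed. Here any input may serve any state, and every state, including the auxiliary ones, must be served on time.

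Our upper bound combines the sparsifiers of Batson, Spielman and Srivastava [8] with an averaging over time, a step familiar from the study of flows over time [9]. These sparsifiers have been used in control to thin out actuator schedules [10], with the state matrix left unchanged.

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$ and ${\rm gk}$ for generic rank. The digraph $\mathcal G(A,B)$ has vertex set $V=X\cup U$, consisting of states and inputs. Its edge set $E$ contains $(v,x)$ when the entry of $[A,B]$ in row $x$ and column $v$ is free. "Disjoint" always refers to vertices.

**Definition 1.** A *subsystem* of $(A,B)$ is obtained by deleting edges, that is, by fixing some parameters to zero. All vertices are kept.

The dynamic graph $\mathcal D_k$ has vertices $x^t$ ($x\in X$, $1\le t\le k$) and $u^t$ ($u\in U$, $0\le t<k$). For every $(v,x)\in E$ it has the edge $(v^{t-1},x^t)$ whenever both ends exist. Our time index runs opposite to that of [4]. A *linking* is a set of disjoint paths, and its *weight* is the product of the parameters on its edges. A *full linking* consists of $n$ disjoint paths from copies of inputs to $\{x^k:x\in X\}$. Set
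$$\mu=\min\{k:{\rm gk}\,\mathcal C_k=n\},\qquad \mu_{\rm low}=\min\{k:\mathcal D_k\text{ has a full linking}\},$$
with $\min\emptyset=\infty$. For structurally controllable pairs these are the quantities of [4]. The number $\mu_{\rm low}$ is also the number of steps needed when the parameters vary independently in time, and it can be smaller than $\mu$ [11].

**Lemma 1** ([12]). *Identify row $x$ of $\mathcal C_k$ with $x^k$, and column $u$ of $A^{t-1}B$ with $u^{k-t}$. Each minor of $\mathcal C_k$ is a signed sum of the weights of the linkings from its columns to its rows. In particular, $\mu_{\rm low}\le\mu$.*

For $f:E\to\mathbb R$, let ${\rm in}_f(v)$ and ${\rm out}_f(v)$ be the sums of $f$ over the edges entering and leaving $v$. We identify edge sets with their indicator functions. Given a full linking of $\mathcal D_k$, let $M_t\subseteq E$ be the set of edges it uses between times $t-1$ and $t$, and let $M_0=\emptyset$. For $u\in U$, $x\in X$ and $t\in[k]$,
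$${\rm out}_{M_t}(u)\le1,\qquad {\rm out}_{M_t}(x)={\rm in}_{M_{t-1}}(x)\le1,\qquad {\rm in}_{M_k}(x)=1.\tag{2}$$
If a full linking exists, then every state is reachable from an input, and $M_k$ shows that ${\rm gk}[A,B]=n$. The pair is then structurally controllable [2].

Call a pair *layered* if its vertices can be given integer *levels* so that every edge raises the level by one.

**Lemma 2.** *For a layered pair, a full linking of $\mathcal D_k$ amounts to a choice, for each level $l$, of a set $\mathcal P_l$ of disjoint paths in $\mathcal G(A,B)$, of length at most $k$, from inputs to all states of level $l$. Moreover, $\mu=\mu_{\rm low}$.*

**Proof.** Level minus time is constant along the edges of $\mathcal D_k$. Paths ending at different levels thus never meet in $\mathcal D_k$. Paths ending at the same level meet there exactly when they meet in $\mathcal G(A,B)$. This proves the first assertion.

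Each column of $\mathcal C_k$ is supported on one level, so $\mathcal C_k$ is block diagonal after permutation. Different choices of $\mathcal P_l$ have different edge sets. No cancellation occurs when Lemma 1 is applied to a block, and hence $\mu=\mu_{\rm low}$. $\square$

## 3 Cactus families revisited and exact preservation

In the counter-example of [4], the cactus families miss the SCOI by one step. The discrepancy can be linear in $n$.

**Example 1.** Take a cycle $y_1\to\dots\to y_m\to y_1$, further states $z_1,\dots,z_m$, and edges $u_i\to y_i$ and $u_i\to z_i$ for $i\in[m]$. The matrix $[B,AB]$ is block triangular after permutation, with generically nonsingular diagonal blocks, so $\mu=2$. In a spanning cactus family, $z_i$ must lie on the stem $u_i\to z_i$. These stems use all the inputs, so the whole cycle belongs to one cactus. Every spanning cactus family therefore has index $m+1=n/2+1$.

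This system is itself sparse, so it does not yet exclude other small certificates. We first give an upper bound on their size.

**Theorem 1.** *Let $(A,B)$ be structurally controllable with SCOI $k$.*

1. *Some subsystem with at most $n(k+1)/2$ edges has SCOI $k$.*
2. *If $(A,B)$ is layered and $g\ge1$ is an integer, some subsystem with at most $n+n(k+1)/(2g)$ edges has SCOI less than $k+g$.*

**Proof.** (1) Let $r_t={\rm gk}\,\mathcal C_t-{\rm gk}\,\mathcal C_{t-1}$, with ${\rm gk}\,\mathcal C_0=0$. Multiplication by $A$ maps ${\rm im}\,\mathcal C_t/{\rm im}\,\mathcal C_{t-1}$ onto ${\rm im}\,\mathcal C_{t+1}/{\rm im}\,\mathcal C_t$, so $r_1\ge\dots\ge r_k$. Selecting independent columns from left to right gives a nonzero $n\times n$ minor with $r_t$ columns from $A^{t-1}B$. It is homogeneous of degree $\sum_t tr_t\le n(k+1)/2$. Keep only the parameters in one of its monomials, as is done for the input edges in [5]. The minor remains nonzero.

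(2) By Lemma 1, this monomial is the weight of a full linking. Its path sets $\mathcal P_l$ have total length at most $n(k+1)/2$. Choose a residue class modulo $g$ whose path sets have total length at most $n(k+1)/(2g)$. Keep their edges and the $n$ edges of $M_k$.

For a level $l$, let $l'\le l$ be the largest integer in the chosen class. From each state of level $l$, follow $M_k$ backwards until an input or a state of level $l'$ is reached. These paths are disjoint by (2). Those that reach states of level $l'$ can be continued backwards along $\mathcal P_{l'}$. We obtain disjoint paths of length at most $k+g-1$, and Lemma 2 applies. $\square$

The bound in part 1 allows every edge to be used only once by the linking. The next theorem shows that this wasteful behavior can be forced.

**Theorem 2.** *Let $J,g\ge1$ be integers, $k=Jg$, and $0<\eta\le1$. There is a layered pair with $n\le72\eta^{-2}J^3k^3$ states and at least $(1-\eta)n(J+1)/2$ edges such that:*

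1. *$\mu=\mu_{\rm low}=k$;*
2. *deleting any edge results in $\mu\ge\mu_{\rm low}\ge k+g$;*
3. *if a self-loop is added at every state, the SCOI is still $k$, and every subsystem with SCOI $k$ contains all the original edges.*

**Proof.** *Construction.* Let $R=\lceil2J/\eta\rceil$ and
$$\Omega_r=\{(a,b)\in\mathbb Z^2:|a|\le rk,\ |b|\le2rkJ\}.$$
For $j\in[J]$ put $S_j=\Omega_{R-j}$ and $d_j=(j,j^2)$. If $j\le i\le J$ and $0\le l\le k$, then $l(d_i-d_j)=l(i-j)(1,i+j)\in\Omega_{i-j}$. Hence
$$S_i+ld_i\subseteq S_j+ld_j.\tag{3}$$
For $p\in S_1$, let $j(p)$ be the largest $j$ with $p\in S_j$. The vertices are pairs $(p,l)$, where $l$ is the level.

- For each $p\in S_1$ there is a *feed path* through the vertices $(p,l)$ with $j(p)g-k\le l\le0$. Its first vertex is an input $u_p$, and its other vertices, if any, are states.
- For $l\in[k]$ and $j=\lceil l/g\rceil$, the states of level $l$ are the $(p,l)$ with $p\in S_j+ld_j$.
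- For each $i\in[J]$ and $p\in S_i$ there is a *line* of direction $d_i$, namely the path through the vertices $(p+ld_i,l)$ with $0\le l\le ig$. These vertices exist by (3).

*Size.* There are $m=|S_1|$ inputs, and
$$n=\sum_{p\in S_1}(k-j(p)g)+g\sum_{j\in[J]}|S_j|=km.$$
Since $|\Omega_r|=(2rk+1)(4rkJ+1)$ and $R\le3J/\eta$, we have $n\le8R^2k^3J\le72\eta^{-2}J^3k^3$. Also $|S_J|/|S_1|\ge(1-J/R)^2\ge1-\eta$. An edge of a line determines its direction and its starting point, so no two lines share an edge. Consequently
$$|E|\ge\sum_{j\in[J]}jg|S_j|\ge(1-\eta)n(J+1)/2.$$

*Part 1.* The states of a level $l\le0$ are reached along the feed paths. For $l\in[k]$ and $j=\lceil l/g\rceil$, follow from each $u_p$, $p\in S_j$, its feed path and then $l$ edges of its line of direction $d_j$. These paths are disjoint, end at all states of level $l$, and have length $k-j(p)g+l\le k$. Lemma 2 gives $\mu=\mu_{\rm low}\le k$. Counting columns gives $\mu\ge n/m=k$.

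*Part 2.* Consider any full linking of $\mathcal D_{k'}$ with $k'<k+g$, and fix $j\in[J]$. A path from $u_p$ to level $jg$ has length $k+(j-j(p))g$. The paths of $\mathcal P_{jg}$ can thus start only at inputs $u_p$ with $p\in S_j$. As there are $|S_j|$ paths, all these inputs are used.

The paths end at the points of $S_j+jgd_j$. Whichever way they pair inputs with states, their total displacement in $\mathbb Z^2$ is $jg|S_j|d_j$. They contain $jg|S_j|$ line edges, so the directions $d_i=(i,i^2)$ of these edges have mean $(j,j^2)$. The indices $i$ therefore have mean $j$ and variance zero.

It follows that $\mathcal P_{jg}$ contains every line of direction $d_j$. In addition, $\mathcal P_g$ contains every feed path. The linking thus uses every edge of the system.

*Part 3.* Adding self-loops cannot increase $\mu$, and $\mu\ge n/m$ still holds. A full linking of $\mathcal D_k$ uses all $km=n$ input copies. Its total length and its total gain in level are therefore the same for all full linkings. Their difference counts the steps spent on self-loops, and it is zero for the linking of part 1. So no full linking uses a self-loop, and the argument for part 2 applies. $\square$

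Let ${\rm sp}(n,k)$ be the least number such that every structurally controllable pair with $n$ states and SCOI $k$ has a subsystem with SCOI $k$ and at most ${\rm sp}(n,k)$ edges.

**Corollary 1.** *If $72k^6\le n$, then*
$$\Big(1-(72k^6/n)^{1/3}\Big)^2\,\frac{n(k+1)}2\ \le\ {\rm sp}(n,k)\ \le\ \frac{n(k+1)}2.$$
*Thus ${\rm sp}(n,k)\sim n(k+1)/2$ when $k=o(n^{1/6})$, and $\max_k{\rm sp}(n,k)=\Omega(n^{7/6})$. The lower bounds also hold within the acyclic systems, and within the systems with a self-loop at every state.*

**Proof.** The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $g=1$ and $\eta=(72k^6/n)^{1/3}$. The resulting pair has at most $\eta n$ states, so disjoint copies of it cover at least $(1-\eta)n$ of the $n$ states. Give each remaining state its own input. Part 3 handles the version with self-loops. Taking $k=\lfloor(n/576)^{1/6}\rfloor$ gives $\eta\le1/2$ and the exponent $7/6$. $\square$

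**Remark 1.** Suppose that $\mu\le k$ held exactly when $\mathcal G(A,B)$ has a spanning subgraph in some family $\mathcal F_k$. Each member of $\mathcal F_k$ would itself have $\mu\le k$. By Corollary 1, the members cannot all have at most $cn$ edges with $c$ independent of $k$. The characterization of [3] thus cannot be repaired by passing to any class of graphs of bounded average degree.

## 4 Near-linear subsystems

The systems of Theorem 2 are dense because they must meet an exact deadline. We now show that, for every system, a proportional extension of the deadline removes this obstruction.

**Theorem 3.** *Let $(A,B)$ be structurally controllable, $n\ge2$, and $0<\varepsilon\le1$. There is a subsystem $(A',B')$ with $O(\varepsilon^{-1}n\log n)$ edges such that:*

1. *$\mu_{\rm low}(A',B')\le(1+\varepsilon)\,\mu_{\rm low}(A,B)$;*
2. *$\mu(A',B')\le2(1+\varepsilon)\,\mu(A,B)$;*
3. *$\mu(A',B')\le(1+\varepsilon)\,\mu(A,B)$ if every state of $(A,B)$ has a self-loop.*

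*It can be found deterministically with polynomially many arithmetic operations.*

The idea is to average a full linking over time shifts. The resulting flow changes slowly, so one sparse graph can carry the contribution of a whole block of time steps. Three lemmas are needed. For an undirected graph with edge weights $c\ge0$, let $c[S]$ be the total weight of the edges with exactly one end in $S$.

**Lemma 3** ([8, Theorem 1.1], with $d=4$). *For every weighted graph on $N$ vertices, one can find deterministically in polynomial time weights $\tilde c\ge0$, supported on at most $4(N-1)$ of its edges, such that $c[S]\le\tilde c[S]\le9c[S]$ for all $S$.*

The next lemma is related to degree-preserving sparsification [13]. We need a single support that realizes the degrees of all nearby weightings exactly.

**Lemma 4.** *Let $c:E\to\mathbb R_{\ge0}$, and let $N$ be the number of tails plus the number of heads of edges in its support. One can efficiently find $H\subseteq E$ with $|H|\le5N$ and the following property. For every $f$ with $|f-c|\le c/9$ on each edge, there is $f'\ge0$, supported on $H$, with ${\rm in}_{f'}={\rm in}_f$ and ${\rm out}_{f'}={\rm out}_f$.*

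**Proof.** Regard the support of $c$ as a bipartite graph on $N$ vertices, with tails on one side and heads on the other. For a signed edge function $\varphi$, let $\partial\varphi$ equal ${\rm out}_\varphi$ on tails and $-{\rm in}_\varphi$ on heads. The sum of $\partial\varphi$ over a set $S$ has absolute value at most $|\varphi|[S]$. The max-flow min-cut theorem therefore gives the following rule:

> If $c'\ge0$ and $|\varphi|[S]\le c'[S]$ for all $S$, then $\partial\varphi=\partial\varphi'$ for some $\varphi'$ with $|\varphi'|\le c'$.

Take $\tilde c$ from Lemma 3. By the rule, $\partial(\tilde c/9)=\partial\varphi_0$ with $|\varphi_0|\le c$. Put $h=c-\varphi_0\ge0$, so that $\partial(h+\tilde c/9)=\partial c$. While the support of $h$ contains a cycle, alternately increase and decrease $h$ along it until one value vanishes. This preserves $\partial h$ and $h\ge0$, and ends with $h$ supported on a forest. Let $H$ be the union of the supports of $h$ and $\tilde c$.

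Now let $f$ be given. We have $|f-c|[S]\le c[S]/9\le\tilde c[S]/9$, so $\partial(f-c)=\partial\varphi_1$ with $|\varphi_1|\le\tilde c/9$. Then $f'=h+\tilde c/9+\varphi_1$ has the required properties. $\square$

The last lemma is a tool for passing from linkings to ranks. Its proof is given in Section 5.

**Lemma 5.** *For a structurally controllable pair, (a) $\mu\le2\mu_{\rm low}$, and (b) $\mu=\mu_{\rm low}$ if every state has a self-loop.*

**Proof of Theorem 3.** Compute $k=\mu_{\rm low}(A,B)$ and a full linking of $\mathcal D_k$ by maximum flows, and let $M_1,\dots,M_k$ be as in (2). Fix an integer $g\ge1$, to be chosen at the end.

*The subsystem.* Partition $[k]$ into $\lceil k/g\rceil$ intervals $I$ of at most $g$ integers each. Apply Lemma 4 to $c_I=\sum_{\tau\in I}M_\tau$, obtaining $H_I$. The linking uses at most $n$ inputs, so $N\le3n$ and $|H_I|\le15n$. Let $H$ consist of all the $H_I$, the set $M_k$, and all self-loops in $E$. Let $(A',B')$ be the subsystem with edge set $H$. Then
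$$|H|\le2n+15n\lceil k/g\rceil.\tag{4}$$
We claim that
$$\mu_{\rm low}(A',B')\le k+2\Delta,\qquad\text{where }\Delta=\lceil10g\ln n\rceil.\tag{5}$$

*Averaging.* Put $M_\tau=\emptyset$ for $\tau\le0$ and $M_\tau=M_k$ for $\tau>k$. For $t\in\mathbb Z$ define
$$\gamma=1-\frac1{10g},\qquad w_t=\frac{1-\gamma}{1+\gamma}\,\gamma^{|t|},\qquad F_t=\sum_{\tau\in\mathbb Z}w_{t-\tau}M_\tau.$$
The weights $w_t$ sum to one. Since $\gamma^\Delta\le1/n$, their tail satisfies
$$\beta:=\sum_{t>\Delta}w_t=\frac{\gamma^{\Delta+1}}{1+\gamma}<\frac1{2n}.$$
By (2), the following inequalities hold for the extended sequence $(M_t)$, and hence for its average:
$${\rm out}_{F_t}(u)\le1,\qquad{\rm out}_{F_t}(x)\le{\rm in}_{F_{t-1}}(x)\le1.\tag{6}$$
Moreover, ${\rm in}_{M_\tau}(x)$ equals $0$ for $\tau\le0$ and $1$ for $\tau\ge k$. Thus
$${\rm in}_{F_{-\Delta}}(x)\le\beta,\qquad{\rm in}_{F_{k+\Delta}}(x)\ge1-\beta.\tag{7}$$

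*Moving the flow onto $H$.* Let $\tau_I$ be the first element of $I$. For $\tau\in I$ and all $t$,
$$\tfrac9{10}\le\gamma^g\le w_{t-\tau}/w_{t-\tau_I}\le\gamma^{-g}\le\tfrac{10}9.$$
The contribution of $I$ to $F_t$ is therefore $w_{t-\tau_I}f$ for some $f$ with $|f-c_I|\le c_I/9$. By Lemma 4, it can be replaced by a nonnegative function on $H_I$ with the same in- and out-sums. The terms with $\tau>k$ are already supported on $M_k$. We obtain functions $F'_t\ge0$, supported on $H$, that satisfy (6) and (7).

*Extracting a linking.* Label the times of $\mathcal D_{k+2\Delta}(A',B')$ by $-\Delta,\dots,k+\Delta$. Temporarily add the vertices $x^{-\Delta}$, $x\in X$, with their outgoing edges. Assign the value $F'_t(v,x)$ to the edge $(v^{t-1},x^t)$.

By (6), every intermediate state copy receives at least as much as it sends. Working backwards in time, reduce its incoming values until the two amounts agree. This gives a flow with at most one unit through each vertex. By (6) and (7), it delivers at least $n(1-\beta)$ to the last layer, and at most $n\beta$ of it starts at the added vertices.

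Decompose the flow into paths and discard those starting at added vertices. What remains starts at input copies and has value at least $n-2n\beta>n-1$. Integrality of maximum flows now gives a full linking, proving (5).

*Choice of $g$.* Take $g=\lfloor\varepsilon k/(23\ln n)\rfloor$. If $g\ge1$, then $2\Delta\le23g\ln n\le\varepsilon k$, and (4) gives $|H|\le17n+690\varepsilon^{-1}n\ln n$. If $g=0$, then $k<23\varepsilon^{-1}\ln n$, and we simply keep the self-loops and the at most $nk$ edges of the linking. This proves part 1.

The pair $(A',B')$ has a full linking, so it is structurally controllable, and it contains all self-loops of $(A,B)$. Parts 2 and 3 follow from part 1, Lemma 5 and $\mu_{\rm low}\le\mu$. The functions $F_t$ serve only in the analysis and need not be computed. $\square$

**Remark 2.** For $0<\varepsilon<1$, apply Theorem 2 with $J=\lceil1/\varepsilon\rceil-1$, $\eta=1/2$ and any $g$. The system has at least $n/(4\varepsilon)$ edges. Deleting one multiplies both $\mu$ and $\mu_{\rm low}$ by at least $1+1/J>1+\varepsilon$. Part 1 of Theorem 3 is therefore optimal up to a factor $O(\log n)$. For layered pairs, Theorem 1(2) removes the logarithm.

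**Remark 3.** Taking $g=k$ in (4) and (5) shows that every structurally controllable pair has a subsystem with at most $17n$ edges and SCOI $O(\mu\log n)$. By Example 1, cactus families cannot guarantee a factor below $n/4$.

## 5 From linkings to the SCOI

This section proves Lemma 5. Throughout, $k=\mu_{\rm low}$.

Let $\Xi$ be a diagonal matrix of $n$ new indeterminates, and let $\mathbb F$ be the field generated over $\mathbb Q$ by these and the parameters of $(A,B)$. Consider the pencil
$$P=[\,s\Xi-A,\ -B\,],$$
with rows indexed by $X$ and columns by $V$. The pair $(\Xi^{-1}A,\Xi^{-1}B)$ has the pattern of $(A,B)$ and algebraically independent nonzero entries. Its controllability matrices thus have the generic ranks.

The degree of a rational function of $s$ is the degree of its numerator minus that of its denominator, with $\deg0=-\infty$. The degree of a vector is the largest degree of an entry. Taking the coefficients of $y_U$ identifies the polynomial solutions $y=(y_X,y_U)$ of $Py=0$ of degree less than $T$ with the kernel of $\mathcal C_T(\Xi^{-1}A,\Xi^{-1}B)$. Hence
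$$\dim_{\mathbb F}\{y\in\mathbb F[s]^V:Py=0,\ \deg y<T\}=mT-{\rm gk}\,\mathcal C_T.\tag{8}$$

For finite $Y\subseteq V\times\mathbb Z$, let $\Gamma(Y)$ be the set of pairs $(i,t+d)$ such that $(j,t)\in Y$ and $s^d$ occurs in $P_{ij}$ for some $j$. The function $\sigma(Y)=|Y|-|\Gamma(Y)|$ is supermodular and invariant under time shifts. We have
$$\sigma(Y)\le mk-n\qquad\text{for all }Y\subseteq V\times\{0,\dots,k-1\}.\tag{9}$$
To see this, take a full linking. To each $(i,t)\in X\times\{0,\dots,k\}$ assign $(j,t)$ if $(j,i)\in M_{k-t}$, and assign $(i,t-1)$ if no edge of $M_{k-t}$ enters $i$. By (2), this is an injection into $V\times\{0,\dots,k-1\}$, and it misses exactly $mk-n$ elements. A pair whose image lies in $Y$ belongs to $\Gamma(Y)$, which gives (9).

**Proof of Lemma 5(a).** Let $\mathcal K$ be the kernel of $P$ over $\mathbb F(s)$. For $C\subseteq V$, let $\mathcal K_C$ be the subspace of vectors supported on $C$, and let $m_C$ be its dimension. Let $\mathcal K_C[a,b]$ consist of its Laurent polynomial vectors with exponents in $[a,b]$.

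We use the theory of minimal bases [14]. The maximal minors of a minimal polynomial basis of $\mathcal K_C$ are coprime. Their largest degree $n_C$ is the sum of the minimal indices, and
$$\dim_{\mathbb F}\mathcal K_C[a,b]=m_C(b-a+1)-n_C\qquad\text{for large }b-a.\tag{10}$$
By (8), $m_V=m$ and $n_V=n$.

*Step 1. For every $C\subseteq V$,*
$$n-n_C\le k(m-m_C).\tag{11}$$

We may shrink $C$ so that each of its columns is in the support of some vector of $\mathcal K_C$. Let $W$ be the set of rows with a nonzero entry in $C$. For $i\in W$, choose an indeterminate $\theta$ in some $P_{ij}$ with $j\in C$, and choose $y\in\mathcal K_C$ with $y_j\ne0$. Differentiating $Py=0$ shows that $P\,\partial_\theta y$ is a nonzero multiple of the unit vector $\mathbf e_i$. So the submatrix $P_{W,C}$ has full row rank, and $m_C=|C|-|W|$.

Form a bipartite multigraph on $W\sqcup C$ with an edge of weight $d$ for each term $\pm\theta s^d$ of $P_{W,C}$. The terms of the maximal minors of $P_{W,C}$ correspond, without cancellation, to the matchings covering $W$. Let $\alpha_+$ and $\alpha_-$ be the largest and smallest weights of such matchings.

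Every column of $P_{W,C}$ depends on the others, so some nonzero maximal minor avoids it. The greatest common divisor of the maximal minors, as polynomials over $\mathbb Q$ in all variables, thus involves only $s$. It is therefore $s^{\alpha_-}$, and by Gauss's lemma the same holds in $\mathbb F[s]$. Up to signs, these minors are proportional to the complementary minors of a kernel basis. It follows that $n_C=\alpha_+-\alpha_-$, a formula due to Iwata and Shimizu [15].

By duality for bipartite matchings, there are integers $a'_i,b'_i$ ($i\in W$) and $a_j,b_j\ge0$ ($j\in C$) such that
$$\sum a'_i+\sum a_j=\alpha_+,\qquad\sum b'_i+\sum b_j=-\alpha_-,$$
and such that $a'_i+a_j\ge d$ and $b'_i+b_j\ge-d$ on each edge $ij$ of weight $d$. Let $Y=\{(j,t):j\in C,\ b_j\le t<T-a_j\}$. Every $(i,t)\in\Gamma(Y)$ has $i\in W$ and $-b'_i\le t<T+a'_i$. For large $T$ this gives $\sigma(Y)\ge m_CT-n_C$.

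Let $f(T)$ be the maximum of $\sigma$ over the subsets of $C\times\{0,\dots,T-1\}$. Supermodularity, applied to a maximizer and its shift by one, shows that $f$ is convex. Counting unknowns and equations gives $f(T)\le\dim\mathcal K_C[0,T-1]\le m_CT$. All increments of $f$ are therefore at most $m_C$. With (9), we get for large $T$
$$mk-n\ge f(k)\ge f(T)-m_C(T-k)\ge m_Ck-n_C,$$
which is (11).

*Step 2. Choice of $C$.* Suppose that $\mu>2k$. We construct a set violating (11), by differentiating kernel vectors in the spirit of the Grauert–Mülich theorem [16].

Take a row vector $\omega\ne0$ over $\mathbb F$ that annihilates $\mathcal C_{\mu-1}(\Xi^{-1}A,\Xi^{-1}B)$. Put $\lambda=\omega(s\Xi-A)^{-1}$ and $\psi(y)=\omega y_X$. Expanding at infinity gives $\deg\lambda B\le-\mu$, and controllability gives $\lambda B\ne0$. For every $y$,
$$\psi(y)=\lambda Py+\lambda By_U.\tag{12}$$
In particular, $\psi$ does not vanish on $\mathcal K$.

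Call row $i$ *good* if there are polynomials $\nu$ and $\delta\ne0$ with $\deg\delta\le k$ and $\deg(\nu-\delta\lambda_i)\le k-\mu$. For two such pairs, the polynomial $\nu\delta'-\nu'\delta$ has degree at most $2k-\mu<0$, so it vanishes. Thus $\phi_i=\nu/\delta$ is well defined for each good row.

Let $C$ be the set of columns $j$ such that all rows $i$ with $P_{ij}\ne0$ are good and $\psi(\mathbf e_j)=\sum_i\phi_iP_{ij}$. Then $\psi$ vanishes on $\mathcal K_C$, so $q:=m-m_C\ge1$.

*Step 3. Let $y\in\mathcal K$ be polynomial, and let $y'\in\mathcal K$ be a Laurent polynomial vector of degree at most $k$. If $y-y'\in\mathcal K_C$, then $y\in\mathcal K_C$.*

Otherwise $y_j=y'_j\ne0$ for some $j\notin C$. Note that $Py'=0$ forces $\deg y'_X<k$. Let $\theta$ be an indeterminate in column $j$, lying in row $i=i(\theta)$. Differentiation gives
$$P\,\partial_\theta y=P\,\partial_\theta y'=-\delta_\theta\mathbf e_i,$$
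where $\delta_\theta\in\{-y_j,\,sy_j\}$ is a nonzero polynomial of degree at most $k$. Hence $\partial_\theta(y-y')\in\mathcal K_C$, and
$$\nu_\theta:=-\psi(\partial_\theta y)=-\psi(\partial_\theta y').$$
The first expression shows that $\nu_\theta$ is a polynomial. The second, with (12), gives $\deg(\nu_\theta-\delta_\theta\lambda_i)\le k-\mu$. So row $i$ is good, and $\nu_\theta=\phi_i\delta_\theta$.

Summing over the indeterminates of column $j$, put $z=y_j\mathbf e_j+\sum_\theta\theta\,\partial_\theta y$, and define $z'$ in the same way from $y'$. Since $\sum_\theta\theta\delta_\theta\mathbf e_{i(\theta)}=y_jP\mathbf e_j$, we have $Pz=Pz'=0$. Now $\psi(z)=\psi(z')$ is a polynomial, and by (12) its degree is at most $k-\mu<0$. It is therefore zero, which means that
$$y_j\psi(\mathbf e_j)=\sum_\theta\theta\nu_\theta=y_j\sum_i\phi_iP_{ij}.$$
Thus $j\in C$, a contradiction.

*Step 4. Dimension count.* Let $\mathcal Q[a,b]$ be the image of $\mathcal K_V[a,b]$ in $\mathcal K/\mathcal K_C$. By (10), its dimension is $q(b-a+1)-(n-n_C)$ for large $b-a$. For large $T$, Step 3 says that the subspaces $\mathcal Q[0,T]$ and $\mathcal Q[-T,k]$ of $\mathcal Q[-T,T]$ meet only in zero. Comparing dimensions gives $n-n_C\ge q(k+1)$, contrary to (11). $\square$

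**Proof of Lemma 5(b).** Up to signs, every nonzero entry of $P$ now has the form $\theta$ or $\theta+\theta's$, with distinct indeterminates. Until the last paragraph, $P$ may be any matrix of this kind.

For a nonnegative integer vector $p$, let $|p|$ be the sum of its entries. Write $y\prec p$ if $y$ is polynomial and $\deg y_j<p_j$ for all $j$. Define
$$r_i(p)=\max\{p_j+\deg P_{ij}:p_j>0,\ P_{ij}\ne0\},$$
with $\max\emptyset=0$, and let $\vee$ denote the entrywise maximum.

*Claim. Let $0\le l\le h$ and $\rho\ge r(l)$ be integer vectors, and suppose that*
$$|p|-|l|\le|r(p)\vee\rho|-|\rho|\qquad\text{for all }l\le p\le h.\tag{13}$$
*Then $y\prec h$ and $Py\prec\rho$ imply $y\prec l$.*

Since $\rho\ge r(l)$, the conclusion says that the coefficient matrix with columns $(j,t)$, $l_j\le t<h_j$, and rows $(i,t)$, $t\ge\rho_i$, has full column rank. It holds for $P$ if it holds for a specialization of $P$.

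Following the Halmos–Vaughan proof of Hall's theorem [17], we use induction on $|h|-|l|$ plus the number of entries of degree one. The case $h=l$ is trivial. Given $y$, we may assume $\deg y_j=h_j-1$ whenever $h_j>l_j$, since otherwise $h_j$ can be lowered.

*Case 1: equality holds in (13) for some $p\notin\{l,h\}$.* Subtracting this equality from (13) shows that the triple $(p,h,r(p)\vee\rho)$ satisfies the hypothesis, so $y\prec p$. The triple $(l,p,\rho)$ then gives $y\prec l$.

*Case 2: there is no such $p$, and some $P_{ij}$ has degree one.* Set its leading coefficient to zero. The right side of (13) drops by at most one, so (13) survives for every $p\ne h$.

Suppose that the right side drops at $p=h$. Then $j$ is the only column attaining $r_i(h)=h_j+1>\rho_i$. Because $\rho\ge r(l)$, this forces $h_j>l_j$, and so $\deg(Py)_i=h_j\ge\rho_i$, a contradiction. Hence (13) holds for the specialized matrix, and induction applies.

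*Case 3: $P$ is constant.* If $y\not\prec l$, then for some $t$ the submatrix of $P$ with rows $\{i:\rho_i\le t\}$ and columns $\{j:l_j\le t<h_j\}$ has dependent columns. Let $Z$ be a minimal dependent set of its columns, and let $W$ be the set of its rows meeting $Z$. The entries are independent indeterminates, so Hall's theorem gives $|W|=|Z|-1$ and a matching $\pi:W\to Z$.

Put $p_j=t+1$ on $Z$ and $p_j=l_j$ elsewhere. Since $\rho_i\ge l_{\pi(i)}$,
$$|r(p)\vee\rho|-|\rho|=\sum_{i\in W}(t+1-\rho_i)<\sum_{j\in Z}(t+1-l_j)=|p|-|l|.$$
This contradicts (13) and proves the claim.

We deduce, by induction on $|h|$, that
$$\dim_{\mathbb F}\{y\prec h:Py=0\}\le\max_{0\le p\le h}\big(|p|-|r(p)|\big).\tag{14}$$
Let $l$ be a minimal maximizer. By the claim with $\rho=r(l)$, every solution satisfies $y\prec l$. If $l=0$ we are done. Otherwise replace $h$ by $l$ with one positive entry lowered by one. The left side of (14) drops by at most one and the right side by at least one, so induction applies.

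Finally, return to the pencil of $(A,B)$. Every nonzero entry has a constant term, so $|p|-|r(p)|=\sigma(Y)$ for $Y=\{(j,t):0\le t<p_j\}$. Taking $h=(k,\dots,k)$ in (14) and using (8) and (9), we obtain $mk-{\rm gk}\,\mathcal C_k\le mk-n$. Thus $\mu\le k$. $\square$

## 6 Conclusions

The failure of the cactus characterization is not specific to cacti. An exact certificate for the SCOI may need about $n(\mu+1)/2$ edges, so no family of subgraphs of linear size characterizes it. Certificates of near-linear size exist once the index may grow by a factor $2(1+\varepsilon)$, or by $1+\varepsilon$ for layered systems and for systems with a self-loop at every state. Transposing the system gives the corresponding statements for the structural observability index.

Three questions are not settled here: whether the factor $2$ in Theorem 3(2) is needed, whether the factor $\log n$ is needed, and how fast ${\rm sp}(n,k)$ grows when $k$ is much larger than $n^{1/6}$.
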